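# Sharp thresholds for three-operator splitting with $\ell_1-\ell_2$ regularization: well-separated spikes and oversampled DCT matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard test case for the $\ell_1-\ell_2$ penalty is the $m\times n$ random DCT matrix oversampled by a factor $F$. We analyze this matrix together with the Davis–Yin splitting (DYS) that Bian and Zhang applied to it. The results are asymptotic in the sparsity $s$. They assume widely separated spikes with random signs, a small regularization parameter $\lambda$, $m\gg s\log(n/F)$, and $\log(n/F)\ll\min\{F^2,\sqrt s\}$.

For noiseless $\pm1$ signals we find two sharp thresholds. The first is the number of measurements at which a stationary point with the exact signed support appears. It equals $6\pi^{-2}F^2s\log s$ for the Lasso, and it is at most $s^{3/2}\log s$ for $\ell_1-\ell_2$, however large $F$ is. The second threshold applies once this point exists, and is $F_c=(2\pi/\sqrt3)(s/2)^{1/4}$. Below $F_c$ there is no other stationary point, and DYS converges linearly from every initial point if its step size $\gamma$ satisfies $\gamma\lambda\|A\|^2\to0$. Above $F_c$, for an explicit range of $\lambda$, a strict local minimizer misses every spike. On both sides of $F_c$, DYS reaches the correct point from a Lasso solution if $\lambda$ is small enough. The recovery guarantees extend to Gaussian noise and to magnitudes in a bounded range.

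## 1. Introduction

Nonconvex penalties are used in sparse recovery because they often return sparser solutions than the $\ell_1$ norm. A leading example is the difference of the $\ell_1$ and $\ell_2$ norms [7, 20], which gives the problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1-\alpha\lambda\|x\|,\qquad b=A\bar x+e. \tag{1.1}
$$

Here $\alpha=1$ is the $\ell_1-\ell_2$ model and $\alpha=0$ is the Lasso. The usual evidence for $\alpha=1$ comes from the oversampled DCT matrix, whose columns are

$$
A_j=\varphi(j/F),\qquad \varphi(t)=\sqrt{2/m}\,\cos(2\pi t\xi),\qquad \xi\sim\mathcal U([0,1]^m). \tag{1.2}
$$

The cosine acts entrywise, and the factor $\sqrt2$ only rescales the parameters. Adjacent columns are at distance $O(1/F)$, so the coherence tends to one as $F$ grows.

Bian and Zhang [2] solved (1.1) with the three-operator splitting of Davis and Yin [5], shown in Algorithm 1.1. In their noiseless tests, the solutions for $5$-sparse signals had on average $5.00$ nonzero entries, against $5.49$ for the Lasso. For $20$-sparse signals the figures were $33.03$ and $75.76$. Their theory, and later work on nonconvex splitting such as [1], concerns convergence to some stationary point. It leaves open which point is reached, and why that point should be better than the Lasso solution.

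The published recovery guarantees that we know do not settle these questions. Those for $\ell_1-\ell_2$ assume restricted isometry [20], restricted eigenvalue [10] or null space conditions [16]. The restricted eigenvalues of (1.2) vanish as $F$ grows, and the result of [16] has no version for a fixed support. Loh and Wainwright [12] proved that nonconvex penalties can recover supports where the Lasso cannot, but under restricted strong convexity. On the convex side, Wainwright [19] found the sharp support threshold of the Lasso for standard Gaussian matrices, and Duval and Peyré [6] showed that on fine grids the Lasso activates neighbors of the true spikes. Other remedies for fine grids include band exclusion [8] and a modified convex program [13].

In this paper we answer both questions for the matrix (1.2) and well-separated spikes.

> **Algorithm 1.1 (DYS for (1.1)).**
>
> **Step 0.** Fix $\gamma>0$ and $x^0\in\mathbb R^n$.
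>
> **Step 1.** For $k=0,1,\dots$, compute
> $$
> \begin{aligned}
> y^{k+1}&=(I+\gamma A^TA)^{-1}(x^k+\gamma A^Tb),\\
> z^{k+1}&=\mathcal S_{\gamma\lambda}\big(2y^{k+1}-x^k+\alpha\gamma\lambda\,w(y^{k+1})\big),\\
> x^{k+1}&=x^k+z^{k+1}-y^{k+1}.
> \end{aligned}
> $$
> Here $\mathcal S$ is soft thresholding, $w(x)=x/\|x\|$, and $w(0)=0$.

Our contributions all hold under Assumption 3.1. For noiseless $\pm1$ signals they are the following.

1. We find, with its exact constant, the number of measurements at which (1.1) acquires a stationary point with the true signed support. For $F\gg s^{1/4}$ the Lasso needs more measurements than $\ell_1-\ell_2$ by a factor of order $F^2/\sqrt s$.
2. Above this number of measurements, we show that DYS converges to that point from every initial point if $F\le(1-\varepsilon)F_c$ and $\gamma\lambda\|A\|^2\to0$. For a range of $\lambda$ this fails when $F\ge(1+\varepsilon)F_c$.
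3. With the same number of measurements and sufficiently small $\lambda$, we show that a Lasso solution lies in the basin of attraction of that point, with no upper bound on $F$.

The first proof combines the dual witness method [9, 19] with interpolating certificates and random signs, as in [3, 15]. The main new ingredient is a global inequality, Lemma 3.4. It weighs the concavity of the penalty against the second moment of the mass around each spike.

Section 2 collects notation and tools, and Section 3 states the results. Section 4 gives examples and Section 5 discusses the limits of the analysis. The proofs are in the appendices.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The signal $\bar x$ has support $S$, with $|S|=s$, and sign vector $\sigma\in\{\pm1\}^S$. Put $t_j=j/F$ and $N=n/F$, and let

$$
K(t)=\frac{\sin 2\pi t}{2\pi t},\qquad \omega^2=-K''(0)=\frac{4\pi^2}{3}.
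$$

Then $\mathbb E\langle\varphi(t),\varphi(t')\rangle=K(t-t')+K(t+t')$. For $l\le4$,

$$
\|\varphi^{(l)}(t)\|\le\sqrt2(2\pi)^l,\qquad |K^{(l)}(t)|\le\frac{C}{1+|t|},\qquad |K(t)|\le1-c\min\{1,t^2\}.
$$

All parameters may depend on $s$, and limits are taken as $s\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on the fixed numbers $\varepsilon\in(0,1)$ and $R\ge1$ below.

**Definition 2.1 (stationary point).** A point $x$ is stationary for (1.1) if
$$A^T(b-Ax)/\lambda\in\partial\|x\|_1-\alpha\,\partial\|x\|.$$

A stationary point $x\ne0$ gives the fixed point $x+\gamma A^T(Ax-b)$ of Algorithm 1.1. Let $E$ be its support. By the standard second-order sufficient condition, $x$ is a strict local minimizer if

$$
|A_j^T(b-Ax)|<\lambda\quad(j\notin E),\qquad A_E^TA_E\succ\alpha\lambda\|x\|^{-1}I. \tag{2.1}
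$$

We also use the elementary bound

$$
\|w(x)-w(x')\|\le 2\|x-x'\|/\max\{\|x\|,\|x'\|\}. \tag{2.2}
$$

The following probabilistic facts are standard.

**(P1)** (Matrix Chernoff [17].) Let $B$ have $d\to\infty$ columns and independent rows of squared norm $o(1/\log d)$. If $\|\mathbb EB^TB\|\le2$, then w.h.p. $\|B^TB-\mathbb EB^TB\|=o(1)$.

**(P2)** (Talagrand [14].) Let $Y=\|\sum_kY_k\|$, where the $Y_k$ are independent centered vectors with $\|Y_k\|\le U$. Put $v=\sup_{\|p\|=1}\sum_k\mathbb E\langle p,Y_k\rangle^2+U\,\mathbb EY$. Then
$$\mathbb P\big(|Y-\mathbb EY|>C(\sqrt{vx}+Ux)\big)\le Ce^{-x}.$$

**(P3)** (Hoeffding; see [18].) A linear form in independent signs and standard Gaussians, with coefficient norm at most $\rho$, exceeds $x\rho$ in modulus with probability at most $2e^{-x^2/2}$. Suppose that a process and its derivative are of this form on each of $O(N)$ intervals of length at most one. Then its supremum is $O(\rho\sqrt{\log N})$ with probability $1-O(N^{-2})$. This follows from $\sup|X|\le|X(t_0)|+\int|X'|$ on each interval.

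**(P4)** (Sudakov–Fernique; see [18].) If $(X_i)_{i\le s}$ is centered Gaussian and $\mathbb E(X_i-X_j)^2\ge2-o(1)$ for $i\ne j$, then $\mathbb E\max_iX_i\ge(1-o(1))\sqrt{2\log s}$.

## 3. Convergence analysis

Let $e\sim\mathcal N(0,\varsigma^2I)$, where $\varsigma=0$ is allowed, and let $\alpha\in\{0,1\}$. Define

$$
\varrho=\frac{\alpha F^2}{\omega^2\|\bar x\|},\qquad
\psi=\min_{q=1,2,\dots}\Big(q+\frac{2\varrho}{q}\Big),\qquad
V=\frac sm+\frac{\varsigma^2}{\lambda^2},\qquad
V_*=\frac{\pi^2\psi^2}{6F^2\log s}. \tag{3.1}
$$

The number $V$ combines the interference between spikes with the noise. For the Lasso, $\psi=1$.

**Assumption 3.1.** The matrix is (1.2), and:

- **(a1)** The magnitudes $|\bar x_i|$, $i\in S$, are deterministic and lie in $[1,R]$. The signs are independent and uniform, and $\sigma,\xi,e$ are independent.
- **(a2)** The points $t_i$, $i\in S$, lie in $[\Delta,N-1]$ and are at least $\Delta$ apart, where $\Delta\ge(F/\psi)\log s$.
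- **(a3)** $\log N=o(\min\{F^2,\sqrt s\})$.
- **(a4)** $\lambda\to0$ and $V\log N\to0$.

**Remark 3.2.** Since $\psi^2\ge8\varrho$, the separation $\Delta=1.3\|\bar x\|^{1/2}\log s$ suffices for $\alpha=1$, whatever $F$ is. For $\alpha=0$ we require $\Delta\ge F\log s$.

We first determine when the true support can be the support of a stationary point.

**Theorem 3.3 (support threshold).** Let Assumption 3.1 hold.

(i) If $V\le(1-\varepsilon)V_*$, then w.h.p. (1.1) has a strict local minimizer $x^*$ with
$$\operatorname{sign}x^*=\operatorname{sign}\bar x,\qquad \|x^*-\bar x\|_\infty\le C\lambda .$$

(ii) Suppose that $\alpha=0$ or $R=1$. If $V\ge(1+\varepsilon)V_*$, then w.h.p. no stationary point has the sign pattern of $\bar x$.

In the rest of this section $\alpha=1$, and $x^*$ is the point in Theorem 3.3(i). Put

$$
\zeta=A^T(b-Ax^*)/\lambda+w(x^*)\in\partial\|x^*\|_1,
$$
$$
g(x)=\|x\|_1-\langle\zeta,x\rangle\ge0,\qquad Z(h)=\frac{\|h\|^2}{\sqrt s+\|h\|}.
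$$

The next lemma says that, seen from $x^*$, the convex terms of (1.1) dominate the concave one.

**Lemma 3.4.** Let Assumption 3.1 hold with $V\le(1-\varepsilon)V_*$, and let $M\to\infty$. There are constants $r,c_0,c>0$ such that w.h.p. the inequality

$$
M\|Ah\|^2+g(x)\ \ge\ \langle w(x)-w(x^*),h\rangle+cZ(h),\qquad h=x-x^*, \tag{3.2}
$$

holds in the following cases:

(i) for all $x$ with $\|h\|\le r$;

(ii) for all $x$ with $\|x\|\ge c_0\sqrt s$, provided that $R\varrho\le(1-\varepsilon)/\sqrt2$. Under this condition, every other $x$ satisfies $M\|Ah\|^2+g(x)\ge3\|h\|$.

This gives global convergence to the correct support.

**Theorem 3.5 (convergence from every initial point).** Let Assumption 3.1 hold with $V\le(1-\varepsilon)V_*$ and $R\varrho\le(1-\varepsilon)/\sqrt2$. Then w.h.p.:

(i) $x^*$ is the only stationary point of (1.1).

(ii) If $\gamma\lambda\|A\|^2\to0$, then for every $x^0$ the sequences $y^k$ and $z^k$ converge linearly to $x^*$. Moreover, $\operatorname{sign}z^k=\operatorname{sign}\bar x$ for all large $k$.

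Since $\lambda\to0$, the step size may be much larger than $\|A\|^{-2}$. The constant $1/\sqrt2$ cannot be improved.

**Theorem 3.6 (a spurious minimizer).** Let Assumption 3.1 hold with $V\le(1-\varepsilon)V_*$ and $\varrho\ge(1+\varepsilon)/\sqrt2$. Suppose that $\sqrt{\log N}\ll\lambda F^2\ll\sqrt s$. Then w.h.p. (1.1) has a strict local minimizer with support $\{i\pm1:i\in S\}$. In particular, for every $\gamma$, Algorithm 1.1 has a fixed point whose output vanishes on $S$.

For large $F$, a convex first phase supplies a suitable initial point.

**Theorem 3.7 (convergence from the Lasso solution).** Let Assumption 3.1 hold with $V\le(1-\varepsilon)V_*$, and suppose that $\lambda sF^2(1+\gamma\|A\|^2)\to0$. Then w.h.p. the following holds. Run Algorithm 1.1 from any point with $\alpha=0$ for sufficiently many iterations, and continue with $\alpha=1$. Then $y^k$ and $z^k$ converge linearly to $x^*$, and $\operatorname{sign}z^k=\operatorname{sign}\bar x$ for all large $k$.

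In Theorem 3.7, both $V_*$ and (a2) refer to $\alpha=1$. Theorem 3.3 is proved in Appendix A, Lemma 3.4 in Appendix B, and the other theorems in Appendix C.

## 4. Examples

### 4.1. Noiseless signals with entries $\pm1$

Here $V=s/m$ and $\|\bar x\|=\sqrt s$. The threshold in Theorem 3.3 is

$$
m_*=\frac{6F^2s\log s}{\pi^2\psi^2},
$$

and $\varrho=1/\sqrt2$ means $F=F_c$. For supports that satisfy (a2) for both models, the Lasso threshold is $\psi^2$ times the $\ell_1-\ell_2$ threshold.

| Refinement factor | Ratio of the thresholds | Initial points covered |
|---|---|---|
| $F\ll s^{1/4}$ | $1+o(1)$ | all (Theorem 3.5) |
| $F\le(1-\varepsilon)F_c$ | $(1+\sqrt2F^2/F_c^2)^2$, up to $3+2\sqrt2\approx5.83$ | all (Theorem 3.5) |
| $F\gg s^{1/4}$ | $(6+o(1))F^2/(\pi^2\sqrt s)$ | Lasso solution (Theorem 3.7) |

For instance, take $F=s^\kappa$ with fixed $\kappa>1/4$, $N=s^{\kappa+2}$, and spikes spread evenly over $(0,N)$. With $m=\lceil2s^{3/2}\log s\rceil$ and small $\lambda$, DYS returns the exact signed support. The Lasso needs about $6\pi^{-2}s^{1+2\kappa}\log s$ measurements. With the given $m$ it fails for all $\lambda>0$ simultaneously, because its certificate (A.3) does not depend on $\lambda$ when $e=0$.

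### 4.2. Noisy measurements

Keep the $\pm1$ entries, and let $F\le(1-\varepsilon)F_c$ and $m\ge(1+\varepsilon)m_*$. Since $\lambda$ may tend to zero arbitrarily slowly, Theorem 3.5 covers every noise level $\varsigma=o\big(1/(F\sqrt{\log s})\big)$. This is close to the limit for any method. Moving one spike by one index changes $A\bar x$ by $O(1/F)$, which cannot be detected when $\varsigma\gg1/F$.

## 5. Concluding remarks

For well-separated spikes, subtracting the $\ell_2$ norm removes the dependence on $F$ from the number of measurements needed for an exactly sparse solution. The gain becomes substantial at $F\asymp s^{1/4}$, which is also where spurious minimizers appear.

The results have three limits.

- They are asymptotic, and they do not cover the separation $\Delta=2$ or the Gaussian magnitudes used in [2].
- They compare the supports of the solutions of (1.1). Noiseless basis pursuit also succeeds in this regime, and so does thresholding a Lasso solution when $\lambda sF^2\to0$. Both facts follow from the certificate in the proof of Theorem 3.7.
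- We do not know whether DYS started at zero, with no convex phase, finds $x^*$ when $F>F_c$.

## Appendix A. Proof of Theorem 3.3

Put

$$
D=\frac{\omega^2\psi}{2F}=\min_{\tau\in\{1/F,2/F,\dots\}}\Big(\frac{\alpha}{\|\bar x\|\tau}+\frac{\omega^2\tau}{2}\Big),\qquad \theta=\sqrt{\frac sm}+\frac1\Delta. \tag{A.1}
$$

Then $D=\omega\sqrt{2V_*\log s}$ and $D\asymp F^{-1}+\alpha s^{-1/4}$. Assumption 3.1 gives $1/\Delta=O(D/\log s)$ and $(D^2+\theta^2)\log N\to0$.

Divide $[0,N]$ into *cells* by assigning each point to a nearest $t_i$, $i\in S$. Let $B$ be the $m\times2s$ matrix with columns $\varphi(t_i)$ and $\varphi'(t_i)/\omega$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^S$, define on cell $i$

$$
\chi(t)=\big(K(t-t_i)\mathbf e_i,\ -K'(t-t_i)\mathbf e_i/\omega\big)\in\mathbb R^{2s}.
$$

**Lemma A.1.** W.h.p. the following hold.

(i) $\|B^TB-I\|=o(1)$, and $\|\varphi(t)\|^2\ge1/2$ on $[0,N]$.

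(ii) With $P=(B^TB)^{-1}B^T$, for $l\le3$ and $t\in[0,N]$,
$$\|B^T\varphi^{(l)}(t)-\chi^{(l)}(t)\|+\|P\varphi^{(l)}(t)-\chi^{(l)}(t)\|\le C\theta .$$

(iii) Let $W_i$ be $A_S^T\varphi'(t_i)/\omega$ minus its mean. Uniformly in $i\ne j$,
$$\|W_i\|^2=(1+o(1))\frac sm,\qquad \|W_i-W_j\|^2=(2+o(1))\frac sm,\qquad \|W_i\|_\infty\le C\sqrt{\frac{\log s}{m}}.$$

*Proof.* (i) By the decay of $K$, the absolute row sums of $\mathbb EB^TB-I$ are $O(\log s/\Delta)=o(1)$. The rows of $B$ have squared norm $O(s/m)$, so (P1) applies. Also $\mathbb E\|\varphi(t)\|^2=1+K(2t)>3/4$. Hoeffding's inequality on a net of small constant mesh gives the second claim.

(ii) The mean of $B^T\varphi^{(l)}(t)$ is within $O(1/\Delta)$ of $\chi^{(l)}(t)$. Let $Y$ be the norm of the centered vector. In (P2) we have

$$
U=O(\sqrt s/m),\qquad \mathbb EY=O(\sqrt{s/m}),\qquad v=O(m^{-1}+sm^{-3/2}).
$$

Take $x=C\log N$. By (a3), $|Y-\mathbb EY|=o(\sqrt{s/m})$ simultaneously on a net of mesh $1/N$. Both $B^T\varphi^{(l)}$ and $\chi^{(l)}$ are $C$-Lipschitz on each cell, which proves the first bound. At $t=t_i$ it shows that every column of $B^TB-I$ has norm $O(\theta)$. The second bound follows from $P\varphi-\chi=(B^TB)^{-1}(B^T\varphi-B^TB\chi)$.

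(iii) By separation, $\sum_{j\in S}2\cos^2(2\pi t_j\xi_1)$ differs from $s$ by $O(\sqrt s)$ in $L^2$. Hence

$$
m\,\mathbb E\|W_i\|^2=s\,\mathbb E\big[6\xi_1^2\sin^2(2\pi t_i\xi_1)\big]+O(\sqrt s)=(1+o(1))s.
$$

The same computation with a difference of two sines gives $(2+o(1))s$. As in (ii), these norms fluctuate by $o(\sqrt{s/m})$. The entrywise bound is Hoeffding's inequality. ∎

Let $G=A_S^TA_S$. A stationary point with the sign pattern of $\bar x$ must solve

$$
x_S=\bar x_S+G^{-1}\big(A_S^Te-\lambda\sigma+\alpha\lambda w(x_S)\big). \tag{A.2}
$$

W.h.p. the right side lies within $C\lambda\sqrt s$ of $\bar x_S$ for every $x_S$. By (2.2) it is a contraction on that ball. So (A.2) has a unique solution, and we let $x^*$ be its extension by zero.

The rows of $G^{-1}-I$ have norm $O(\theta)$. Thus (P3) gives $\|x^*-\bar x\|_\infty\le C\lambda$, and $x^*$ has the correct signs. With $\Pi$ the orthogonal projector onto $(\operatorname{ran}A_S)^\perp$, set

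$$
\eta(t)=\frac{\langle\varphi(t),b-Ax^*\rangle}{\lambda}
=\big\langle G^{-1}A_S^T\varphi(t),\ \sigma-\alpha w(x^*_S)\big\rangle+\frac{\langle\Pi\varphi(t),e\rangle}{\lambda}. \tag{A.3}
$$

The point $x^*$ is stationary exactly when $|\eta(t_j)|\le1$ for all $j\notin S$.

**Lemma A.2.** W.h.p.:

(i) $\eta^{(l)}(t)=\sigma_iK^{(l)}(t-t_i)+o(1)$ on cell $i$, uniformly in $i$, $t$ and $l\le2$;

(ii) $\max_{i\in S}|\eta'(t_i)|=(1+o(1))\,\omega\sqrt{2V\log s}+o(D)$.

*Proof.* Condition on $A$. By Lemma A.1,
$$G^{-1}A_S^T\varphi^{(l)}(t)=K^{(l)}(t-t_i)\mathbf e_i+O(\theta)\qquad(l\le3).$$
By (P3), the remainder paired with $\sigma$ and the noise term contribute $O\big((\theta+\varsigma/\lambda)\sqrt{\log N}\big)=o(1)$. The unit vector $w(x_S^*)$ contributes $O(s^{-1/2}+\theta)$. This proves (i).

At a spike, $G^{-1}A_S^T\varphi'(t_i)$ is within $o(\sqrt{s/m})+O(1/\Delta)$ of $\omega W_i$. By (P3), uniformly in $i$,

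$$
\eta'(t_i)=\omega\sqrt V\,X_i+o\big(\sqrt{V\log s}\big)+o(D),\qquad
X_i=\frac{\langle W_i,\sigma\rangle+\langle\Pi\varphi'(t_i),e\rangle/(\omega\lambda)}{\sqrt V}.
$$

The Gram matrix of the vectors $\Pi\varphi'(t_i)/\omega$ is a Schur complement of $B^TB$, so it equals $I+o(1)$. Therefore $\mathbb EX_i^2=1+o(1)$ and $\mathbb E(X_i-X_j)^2=2+o(1)$. By (P3),

$$
\mathbb P\big(\max_i|X_i|>x\big)\le2s\,e^{-x^2/(2+o(1))}. \tag{A.4}
$$

For the lower bound we use Lindeberg replacement, as in [4]. The function $(\log s)^{-1}\log\sum_ie^{X_i\log s}$ is within one of $\max_iX_i$. Its third derivative in a direction $p$ is $O(\|p\|_\infty^3\log^2s)$. Every sign enters every $X_i$ with coefficient $O(\sqrt{\log s/s})$. Replacing the $s$ signs by Gaussians one at a time therefore changes the mean of this function by $o(1)$.

Now (P4) gives $\mathbb E\max_iX_i\ge(1-o(1))\sqrt{2\log s}$. Together with (A.4), this forces $\max_i|X_i|/\sqrt{2\log s}\to1$ in probability. ∎

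*Proof of Theorem 3.3.* Write $u=1/\|x^*\|=(1+o(1))/\|\bar x\|$, $a_i=|x_i^*|$ and $d_i=\sigma_i\eta'(t_i)$. Since $\sigma_i\eta(t_i)=1-\alpha ua_i$, Lemma A.2(i) gives, for $|\tau|\le1$,

$$
1-\sigma_i\eta(t_i+\tau)=\alpha ua_i-d_i\tau+\big(1+O(\tau^2)+o(1)\big)\frac{\omega^2\tau^2}{2}. \tag{A.5}
$$

(i) Lemma A.2(ii) gives $|d_i|\le(1-\varepsilon/3)D$ for all $i$. Use (A.1) and (A.5) when $|\tau|$ is below a small constant, and Lemma A.2(i) otherwise. We obtain

$$
1-|\eta(t_j)|\ \ge\ c\big(\alpha u+\min\{1,(t_j-t_i)^2\}\big)\qquad(j\notin S,\ t_j\text{ in cell }i). \tag{A.6}
$$

So $x^*$ is stationary and satisfies (2.1).

(ii) Now $|d_i|\ge(1+\varepsilon/3)D$ for some $i$. Choose $\tau$ with the sign of $d_i$ and with $|\tau|$ attaining the minimum in (A.1). Then $|\tau|=O(D)=o(1)$. Since $\alpha=0$ or $a_i=1+o(1)$, the right side of (A.5) equals $\big((1+o(1))D-|d_i|\big)|\tau|$, which is negative. Hence the only candidate $x^*$ is not stationary. ∎

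## Appendix B. Proof of Lemma 3.4

We work on the events of Appendix A. The argument is deterministic, and all $o(\cdot)$ terms are uniform in $x$. Write $g=g(x)$ and $Z=Z(h)$, and recall that $u\asymp s^{-1/2}$.

*Proof of (i).* Since $G=I+o(1)$,

$$
\|h\|\le C\|Ah\|+C\|h_{S^c}\|_1. \tag{B.1}
$$

Thus $\|h\|^2\le C\|Ah\|^2+C\|h\|\,\|h_{S^c}\|_1$. By (A.6), $g\ge cu\|h_{S^c}\|_1$. For $\|h\|\le r$ with $r$ small, it follows that $3u\|h\|^2\le\|Ah\|^2+g$. Now (2.2) gives (3.2). ∎

*Proof of (ii).* By (2.2), $\langle w(x)-w(x^*),h\rangle\le CZ$. If $\|x\|\le\sqrt s/4$, then also $\|h\|\le3Z$. So we may assume that

$$
M\|Ah\|^2+g\le CZ, \tag{B.2}
$$

since otherwise both claims hold. The hypotheses give $F=O(s^{1/4})$, $D=O(1/F)$ and $\theta=o(1/F)$.

**Step 1: the local moments of $h$ are small.** Let $p=\sum_jh_j\chi(t_j)$, and let $p_i\in\mathbb R^2$ be its part belonging to cell $i$. The functions $P\varphi-\chi$ and $\varphi-B\chi$ vanish at $t_i$ together with their first derivatives. Hence, on cell $i$,

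$$
\theta^{-1}\|P\varphi(t)-\chi(t)\|+\|\varphi(t)-B\chi(t)\|\le C\min\{1,(t-t_i)^2\}. \tag{B.3}
$$

We have $Z\le\min\{\|h\|,\|h\|^2/\sqrt s\}$. By (A.6), (B.2) and (B.3),

$$
\|p\|\le C\|Ah\|+C\theta g=o(\|h\|/F). \tag{B.4}
$$

Put $\Lambda=\omega^2/(2F^2)$ and $\beta=1/\max\{\|x\|,\|x^*\|/\sqrt2\}$. Let $\delta=\varepsilon/16$. The bound on $\varrho$, and (A.1) with $\tau=1/F$, give

$$
\beta\le2\Lambda,\qquad \beta a_i\le2(1-4\delta)\Lambda,\qquad |d_i|/F\le(1-4\delta)(\Lambda+u). \tag{B.5}
$$

Also $u=O(\Lambda)$ and $|u-\beta|\le Cu\min\{1,\|h\|/\sqrt s\}$.

Let $x^{(i)}$ and $h^{(i)}$ be the restrictions of $x$ and $h$ to cell $i$. Put

$$
g_i=\|x^{(i)}\|_1-\langle\zeta,x^{(i)}\rangle,\qquad E_i=g_i+\langle w(x^*),h^{(i)}\rangle .
$$

The quantity to be bounded below is

$$
g-\langle w(x)-w(x^*),h\rangle=\sum_iE_i-\langle w(x),h\rangle. \tag{B.6}
$$

Fix a cell, change signs so that $\sigma_i=1$, and write $a=a_i$. Choose a constant $r_0>0$ so small that, for $|\tau|\le r_0$, we have $\eta(t_i+\tau)>0$ and the factor multiplying $\omega^2\tau^2/2$ in (A.5) is at least $1-\delta$.

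For integers $|q|\le r_0F$ let $v_q=\max\{x_{i+q},0\}$. Let $\nu$ be the $\ell_1$ norm of the remaining part of $x^{(i)}$, and set

$$
f=\sum_{q\ne0}v_q,\qquad \mu_0=\sum_qv_q-a,\qquad \mu_1=\sum_qqv_q,\qquad \mu_2=\sum_qq^2v_q .
$$

Note that $f\le\mu_2$ and $v_0=a+\mu_0-f$. From (A.5), (A.6) and the Taylor expansion of $K$,

$$
g_i\asymp\Lambda\mu_2+\nu,\qquad |\mu_0|+|\mu_1|/F\le C(\|p_i\|+g_i), \tag{B.7}
$$

$$
E_i\ge ua\mu_0-(1-4\delta)(\Lambda+u)|\mu_1|+(1-\delta)\Lambda\mu_2+c\nu. \tag{B.8}
$$

To collect the error terms, define

$$
\rho_i=\min\Big\{1,\ |h_i|+\|p_i\|+g_i+\frac{\|h\|}{\sqrt s}\Big\},\qquad \mathcal E_i=uF(\rho_i\|p_i\|+g_i).
$$

Then $\|\rho\|\le C\min\{\sqrt s,\|h\|\}$ and $uF=o(1)$. By (B.4) and the Cauchy–Schwarz inequality,

$$
\sum_i\mathcal E_i=o(Z). \tag{B.9}
$$

Call a cell *light* if $\|x^{(i)}\|_1\le L$ and *heavy* otherwise. The large constant $L$ is fixed in Step 3. Write $g=g_{\rm light}+g_{\rm heavy}$ accordingly.

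**Step 2: light cells.** We claim that

$$
E_i-\beta\langle x^{(i)},h^{(i)}\rangle\ge c_1g_i-O(\mathcal E_i), \tag{B.10}
$$

with $c_1>0$ independent of $L$. In a light cell, $f+|\mu_0|=O(\rho_i)$ and

$$
\langle x^{(i)},h^{(i)}\rangle\le v_0(\mu_0-f)+\sum_{q\ne0}v_q^2+O(\nu).
$$

The terms $(ua-\beta v_0)\mu_0$, $(u-\beta)\mu_1$ and $\beta\nu$ are all $O(\mathcal E_i)$. By (B.8), the left side of (B.10) is therefore at least

$$
(1-\delta)\Lambda\mu_2+c\nu+\beta v_0f-\beta\sum_{q\ne0}v_q^2-(1-4\delta)(\Lambda+\beta)|\mu_1|-O(\mathcal E_i). \tag{B.11}
$$

*Case $\beta f\le\delta\Lambda$.* Here $\beta\sum_{q\ne0}v_q^2\le\beta f^2\le\delta\Lambda\mu_2$, and

$$
\beta v_0f=\beta f(a+\mu_0-f)\ge(1-4\delta)\beta f-\delta\Lambda\mu_2-O(\mathcal E_i).
$$

Because $\beta\le2\Lambda$, every integer $q\ne0$ satisfies $(\Lambda+\beta)|q|\le\Lambda q^2+\beta$. Hence $(\Lambda+\beta)|\mu_1|\le\Lambda\mu_2+\beta f$. So (B.11) is at least $\delta\Lambda\mu_2+c\nu-O(\mathcal E_i)$.

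*Case $\beta f>\delta\Lambda$.* Here $(\Lambda+\beta)|\mu_1|=O(\beta f|\mu_1|)=O(\mathcal E_i)$. The sums $\mu_2\pm\mu_1=\sum_qq(q\pm1)v_q$ have nonnegative terms. It follows that

$$
\max_{q\ne0}v_q\le(\mu_2+|\mu_1|)/2 .
$$

Since $f\le a+\mu_0$, (B.5) gives

$$
\beta\sum_{q\ne0}v_q^2\le\frac{\beta a}{2}(\mu_2+|\mu_1|)+\beta|\mu_0|f\le(1-4\delta)\Lambda\mu_2+O(\mathcal E_i).
$$

Again (B.11) is at least $\delta\Lambda\mu_2+c\nu-O(\mathcal E_i)$. In view of (B.7), this proves (B.10).

**Step 3: heavy cells.** On cell $i$ we have $\zeta_j=\sigma_iK(t_j-t_i)+o(1)$. So every heavy cell satisfies

$$
(1-2R/L)\|x^{(i)}\|_1\le g_i+\|p_i\|. \tag{B.12}
$$

Let $X$ be the Euclidean norm of $x$ on the heavy cells. We claim that, for large $L$ and some $c_2>0$,

$$
X\le(1-c_2)g_{\rm heavy}+\tfrac12c_1g_{\rm light}+o(\|h\|). \tag{B.13}
$$

We may assume that a heavy cell exists. Let $i$ be one with the largest $g_i$. From (B.12), (B.4) and $\|\cdot\|\le(\|\cdot\|_1+\|\cdot\|_\infty)/2$,

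$$
(1-2R/L)X\le g_i+\tfrac12(g_{\rm heavy}-g_i)+o(\|h\|). \tag{B.14}
$$

All column norms lie in $[1/\sqrt2,\sqrt2]$. The triangle inequality then gives $\|x^{(i)}\|_\infty\le\frac23\|x^{(i)}\|_1+\|Ax^{(i)}\|$, and so
$$\|x^{(i)}\|\le\tfrac56\|x^{(i)}\|_1+\|Ax^{(i)}\|.$$
Applying (B.3) on the other cells gives

$$
\|Ax^{(i)}\|\le2R+\|Ah\|+\|A(h-h^{(i)})\|\le2R+C(g-g_i)+o(\|h\|).
$$

Combining these bounds with (B.12), we get for large $L$

$$
X\le0.9\,g_i+C(g-g_i)+o(\|h\|), \tag{B.15}
$$

where $C$ does not depend on $L$. Take a convex combination of (B.14) and (B.15) with a small fixed weight on (B.15), and then choose $L$ large. This proves (B.13).

In a heavy cell, $g_i+\|p_i\|\ge1$, so $\rho_i=1$ and $u=O(\mathcal E_i)$. With $\sigma_i=1$,

$$
E_i-\beta\langle x^{(i)},h^{(i)}\rangle=g_i-\beta\|x^{(i)}\|^2+(u+\beta)ax_i-ua^2\ge g_i-\beta\|x^{(i)}\|^2-O(\mathcal E_i).
$$

Moreover $\beta X\le\min\{1,C\|h\|/\sqrt s\}$. Multiply (B.13) by $\beta X$ and use (B.9) and (B.10). This yields

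$$
\sum_iE_i-\beta\langle x,h\rangle\ge cg-o(Z). \tag{B.16}
$$

**Step 4: the case $\|x\|\ge\|x^*\|/\sqrt2$.** Here $w(x)=\beta x$. By (B.6) and (B.16), it suffices to show that $Z\le Cg$.

In a light cell, (B.7) gives $u\|h^{(i)}\|^2\le C(g_i+\mathcal E_i)$. By (B.12), the norm of $h$ on the heavy cells is at most $Cg+o(\|h\|)$. Hence $Z\le Cg+o(Z)$, as required.

**Step 5: the case $\|x\|<\|x^*\|/\sqrt2$.** Now $\|h\|\asymp Z\asymp\sqrt s$. The sums below run over all cells. By (B.2), (B.4) and (B.7),

$$
\sum(|\mu_0|+|\mu_1|)=o(s),\qquad \sum\mu_2\le Cg/\Lambda\le Cs.
$$

So at least half of the cells have $\sum_qv_q\ge1/2$ and $\mu_2\le C$. Each such cell has an entry of size at least $c$. Therefore $\|x\|\ge c_0\sqrt s$ for a constant $c_0\le1/4$. Points of smaller norm violate (B.2), which proves the last claim of the lemma.

Next, $\sum a(a-v_0)\ge\|x^*\|(\|x^*\|-\|x\|)\ge cs$ and $a-v_0\le\mu_2+|\mu_0|$. Hence $\sum\mu_2\ge cs$.

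Let $T=\sum av_0\ge0$. Then $\langle x,x^*\rangle\ge T-Cg$, and $t\mapsto t-T/t$ is increasing. Since $\|x\|\le1/\beta=\beta\|x^*\|^2/2$,

$$
\begin{aligned}
\langle w(x),h\rangle&\le\|x\|-T/\|x\|+O(1)\le\beta\sum\big(a^2/2-av_0\big)+O(1)\\
&\le\frac\beta2\sum a(\mu_2+|\mu_0|)+O(1)\le(1-4\delta)\Lambda\sum\mu_2+o(\Lambda s).
\end{aligned}
$$

By (B.8), $\sum E_i\ge(1-\delta)\Lambda\sum\mu_2-o(\Lambda s)$. So (B.6) is at least $c\Lambda s\ge c'Z$. ∎

## Appendix C. Proofs of Theorems 3.5, 3.6 and 3.7

*Proof of Theorem 3.5.* Every $\zeta'\in\partial\|x\|_1$ satisfies $\langle\zeta'-\zeta,x-x^*\rangle\ge g(x)$.

(i) Let $x$ be stationary, with subgradient $w\in\partial\|x\|$. Subtract the stationarity conditions at $x$ and $x^*$, and pair the result with $h=x-x^*$. This gives
$$\|Ah\|^2/\lambda+g(x)\le\langle w-w(x^*),h\rangle\le2\|h\|.$$
Lemma 3.4(ii) with $M=1/\lambda$ forces $h=0$.

(ii) Let $\hat x=x^*+\gamma A^T(Ax^*-b)$. Write $y=y^{k+1}$, $z=z^{k+1}$, $Y=y-x^*$ and $h=z-x^*$. Let $\zeta'\in\partial\|z\|_1$ be the subgradient produced by soft thresholding, and put

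$$
Q_1=\gamma A^TAY,\qquad Q_2=\gamma\lambda\big(\zeta'-\zeta-w(y)+w(x^*)\big).
$$

The iteration reads $x^k-\hat x=Y+Q_1$, $h=Y-Q_1-Q_2$ and $x^{k+1}-\hat x=Y-Q_2$. Expanding the squares, as in the convex analysis of [5], gives

$$
\begin{aligned}
\|x^k-\hat x\|^2-\|x^{k+1}-\hat x\|^2&=\|y-z\|^2+2\langle Q_1,Y\rangle+2\langle Q_2,h\rangle\\
&\ge\|y-z\|^2+2\gamma\|AY\|^2+2\gamma\lambda\big(g(z)-\langle w(y)-w(x^*),h\rangle\big).
\end{aligned}
$$

Take $M=\min\{1/(2\lambda),\,1/(8\gamma\lambda\|A\|^2)\}$, which tends to infinity. Then
$$2\gamma\lambda M\|Ah\|^2\le2\gamma\|AY\|^2+\tfrac12\|y-z\|^2.$$
So the decrease is at least

$$
\tfrac12\|y-z\|^2+2\gamma\lambda\big(M\|Ah\|^2+g(z)-\langle w(y)-w(x^*),h\rangle\big).
$$

If $\|z\|<c_0\sqrt s$, the bracket is at least $\|h\|\ge Z(h)$ by Lemma 3.4. Otherwise $\|z\|\ge c(\sqrt s+\|h\|)$. Then (2.2) and (3.2) bound the bracket below by $cZ(h)-C\|y-z\|\sqrt{Z(h)}$. Since $\gamma\lambda\to0$, in both cases

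$$
\|x^{k+1}-\hat x\|^2\le\|x^k-\hat x\|^2-\tfrac14\|y-z\|^2-c\gamma\lambda Z(h). \tag{C.1}
$$

The iterates are therefore bounded, so $Z(h)$ is at least a fixed multiple of $\|h\|^2$ along the sequence. Also
$$\|x^k-\hat x\|\le(1+\gamma\|A\|^2)(\|y-z\|+\|h\|).$$
Thus (C.1) gives linear convergence of $x^k$ to $\hat x$, and of $y^k$ and $z^k$ to $x^*$.

The argument of $\mathcal S_{\gam\lambda}$ converges to $x^*+\gamma\lambda\zeta$. Since $|\zeta_j|<1$ off $S$ by (A.6), the signs of $z^k$ are eventually those of $x^*$. ∎

*Proof of Theorem 3.6.* Here $F\ge cs^{1/4}$ and $D\asymp s^{-1/4}$. With $\theta_1=D/\sqrt{\log s}$, we have $\theta+\varsigma/\lambda+F^{-2}=O(\theta_1)$.

For $x$ supported on $E=\{i\pm1:i\in S\}$, set
$$v_i=x_{i+1}+x_{i-1},\qquad v_i'=\omega(x_{i+1}-x_{i-1})/F.$$
The addition formula for the cosine gives $Ax=\tilde B(v,v')$. The matrix $\tilde B$ is obtained by multiplying the two blocks of $B$ on the left by $\operatorname{diag}\cos(2\pi\xi/F)$ and $\operatorname{diag}K(\xi/F)$. Hence $\|\tilde B-B\|\le C/F^2$.

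Write $b=\tilde B(\bar x_S,0)+\tilde e$. Given $A$, the inner product of $\tilde e$ with a unit vector is a form as in (P3), with coefficient norm $O(\varsigma+F^{-2})$.

Replace $1/\|x\|$ by a parameter $\beta\in[1,2]/\|\bar x\|$, and prescribe the sign $\sigma_i$ at $i\pm1$. The stationarity equations on $E$ become linear, with solution

$$
(v,v')=(\bar x_S,0)+J\big(\tilde B^T\tilde e-\lambda(\sigma-\beta\bar x_S/2,\,0)\big),
$$

$$
J=(\tilde B^T\tilde B-\lambda\Omega)^{-1},\qquad \Omega=\frac\beta2\operatorname{diag}\big(I,\,F^2I/\omega^2\big).
$$

By hypothesis, $\lambda\|\Omega\|\to0$. By Lemma A.1, the rows of $J-(I-\lambda\Omega)^{-1}$ have norm $O(\theta_1)$. The certificate $\tilde\eta(t)=\langle\varphi(t),b-Ax\rangle/\lambda$ equals

$$
\big\langle J\tilde B^T\varphi(t),(\sigma-\beta\bar x_S/2,0)\big\rangle+\big\langle(I-\tilde BJ\tilde B^T)\varphi(t),\tilde e\big\rangle/\lambda .
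$$

Using (P3) and $\sqrt{\log N}\ll\lambda F^2\ll\sqrt s$, we obtain w.h.p.

$$
v_i=\bar x_i+o(1),\qquad |x_{i+1}-x_{i-1}|\le CF(\lambda\theta_1+F^{-2})\sqrt{\log s}=o(s^{1/4}/F), \tag{C.2}
$$

and $\tilde\eta$ satisfies the conclusion of Lemma A.2(i).

These estimates are uniform in $\beta$. Indeed, they hold simultaneously at $s$ equally spaced values of $\beta\|\bar x\|$. As functions of $\beta\|\bar x\|$, both $(v,v')/\lambda$ and $\tilde\eta^{(l)}(t)$ are $O(\sqrt s)$-Lipschitz.

By (C.2), the prescribed signs are correct and $\|x\|=(1+o(1))\|\bar x\|/\sqrt2$. The intermediate value theorem gives a $\beta$ with $\beta=1/\|x\|$. For this value the stationarity equations hold on $E$.

It remains to check (2.1). Let $\ell(\tau)$ be the affine function that agrees with $\sigma_i\tilde\eta(t_i+\tau)$ at $\tau=\pm1/F$. By (C.2),
$$\ell(\tau)=1-\beta|v_i|/2+o(s^{-1/4})\,\tau.$$
With $\Lambda=\omega^2/(2F^2)$, we have $\beta|v_i|/2\ge(1-o(1))\sqrt2\,\varrho\Lambda$. The interpolation remainder formula now gives

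$$
\sigma_i\tilde\eta(t_i)=1-\beta|v_i|/2+(1+o(1))\Lambda<1 .
$$

For $2/F\le|\tau|\le r_0$, with $r_0$ a small constant, it gives

$$
\sigma_i\tilde\eta(t_i+\tau)\le1-cs^{-1/2}+o(s^{-1/4})|\tau|-c\tau^2<1 .
$$

On $|\tau|\le r_0$ the function $\sigma_i\tilde\eta(t_i+\tau)$ is positive, and elsewhere $|\tilde\eta|\le1-c$. Finally, $A_E^TA_E\succeq cF^{-2}I$, while $\lambda\beta=o(F^{-2})$. Thus (2.1) holds. ∎

*Proof of Theorem 3.7.* The resolvent of the data term, its reflection, and soft thresholding are nonexpansive. Together with (2.2), this gives $\|z^{k+1}-x^*\|\le2\|x^k-\hat x\|$. Hence Lemma 3.4(i) yields (C.1) whenever $\|x^k-\hat x\|\le r/2$. This ball is therefore invariant, and on it the conclusions follow as in Theorem 3.5.

For $\alpha=0$ the algorithm is convex Douglas–Rachford splitting. By [11], $x^k$ converges to $x^L+\gamma A^T(Ax^L-b)$ for some Lasso minimizer $x^L$. The distance of this limit from $\hat x$ is at most $(1+\gamma\|A\|^2)\|x^L-x^*\|$. It suffices to prove that $\|x^L-x^*\|\le C\lambda sF^2$.

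Let $\hat\nu=P^T(\sigma,0)+(I-BP)e/\lambda$. The function $\langle\varphi(t),\hat\nu\rangle$ has value $\sigma_i$ and derivative zero at each $t_i$. By Lemma A.1(ii) and (P3), it satisfies the conclusion of Lemma A.2(i). Consequently $|A_j^T\hat\nu|\le1-c/F^2$ for all $j\notin S$.

Also $\|\lambda\hat\nu-e\|\le C\lambda\sqrt s$ w.h.p. Put $h=x^L-\bar x$ and compare the Lasso objective at $x^L$ and $\bar x$. This gives

$$
\tfrac12\|Ah\|^2+c\lambda F^{-2}\|h_{S^c}\|_1\le\langle e-\lambda\hat\nu,Ah\rangle\le C\lambda\sqrt s\,\|Ah\| .
$$

Thus $\|Ah\|\le C\lambda\sqrt s$ and $\|h_{S^c}\|_1\le C\lambda sF^2$. The required bound follows from (B.1) and $\|x^*-\bar x\|\le C\lambda\sqrt s$. ∎
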